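\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Proba}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\GK}{\mathcal{G}_K}
\newcommand{\PK}{\mathcal{P}_K}

\title{The accuracy of moment matching\\ for completely random measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximation to a completely random measure (CRM) can be checked by comparing the first $K$ moments of its total mass with the true ones. We determine how much such a check certifies. For a wide class of L\'evy intensities, we find the exact order of the largest Kolmogorov distance between the law of the total mass and an infinitely divisible law on $[0,\infty)$ with the same $K$ moments. It is governed by the smallest node $h_K$ of a Gaussian quadrature rule. For power-law CRMs the order is $h_K$, with no assumption on the large jumps beyond the existence of moments. For a L\'evy density behaving like $\theta/v$ at the origin, it is $h_K^\theta$, $h_K\log(1/h_K)$ or $h_K$ according as $\theta<1$, $\theta=1$ or $\theta>1$. In particular, the error is of order $K^{-1}$ for the generalized gamma process and $K^{-2}$ for the stable-beta process, whereas without infinite divisibility it is at least the square root of these quantities. We also show that matching at the CRM level controls the posterior of normalized CRM mixtures, uniformly over kernels and over data sets of a given size.
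\end{abstract}

\section{Introduction}

Many nonparametric priors are transformations of a completely random measure \citep{kingman,lp}. A CRM typically has infinitely many jumps, so that computations rely on a substitute. This may be a truncation of the series of \citet{fk}, a compound Poisson process \citep{abg}, or a measure with finitely many independent weights \citep{nguyen}. Error bounds are usually derived one construction at a time; see \citet{campbell} for series truncations.

\citet{ap} proposed a check which needs no knowledge of the construction. They compare the first $K$ moments of the simulated total mass with the true moments, which are available in closed form. Their proposal rests on two premises, supported by simulations. The first is that a few moments largely determine the law of the total mass. The second is that agreement at the CRM level passes to the priors and posteriors built from the CRM. Classical theory is not encouraging about the first premise. The Chebyshev--Markov--Stieltjes inequalities \citep{akhiezer} describe how far apart two distribution functions with $K$ common moments can be, and the gap closes slowly \citep{lb}. For an exponential law it is of order $K^{-1/2}$.

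Those inequalities take no account of infinite divisibility, which both total masses enjoy when the substitute is itself a CRM. This constraint is known to matter for special targets. Among infinitely divisible laws, four moments identify the normal distribution \citep{ariz}, and \citet{aj} give a quantitative version. \citet{jv} extend such cumulant bounds to certain non-Gaussian targets. Other work analyses particular approximations which match several cumulants \citep{chi,hk}. The usual CRMs, however, are not identified by any finite number of moments. We are not aware of a result giving the size of the resulting ambiguity for any of them, including the gamma process.

This paper determines it up to constant factors. Let $h_K$ be the smallest node of the $\lceil K/2\rceil$-point Gaussian quadrature rule for the size-biased L\'evy measure, and let $\theta\in(0,\infty]$ be the limit at zero of $v$ times the L\'evy density. Theorem~\ref{thm:main} shows that the worst-case Kolmogorov error is of order
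\[
h_K^{\theta}\quad(\theta<1),\qquad h_K\log(1/h_K)\quad(\theta=1),\qquad h_K\quad(\theta>1).
\]
One compound Poisson law, whose jumps lie on a system of nested lattices, attains the order in all three regimes. Theorem~\ref{thm:post} addresses the second premise. For normalized CRM mixtures the posterior error is $O(h_K^\theta)$, and for power-law CRMs it is smaller than every power of $h_K$.

Section~\ref{sec:crm} introduces the problem and states the main theorem. Section~\ref{sec:bnp} specializes it to the standard CRMs and treats normalized random measures. The two theorems are proved in the Appendix.

\section{Completely random measures}\label{sec:crm}

\subsection{Setting and assumptions}

Let $\tilde\mu=\sum_iJ_i\delta_{Z_i}$ be a finite CRM on $\X$ with L\'evy intensity $\nu(\dd v,\dd x)$ and no fixed atoms. Put $\rho(\dd v)=\nu(\dd v,\X)$ and $H(\dd v)=v\rho(\dd v)$. The law $F$ of $\tilde\mu(\X)$ has Laplace transform
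\begin{equation}\label{eq:LK}
\mathcal L_F(z)=\exp\Big\{-\int\frac{1-\ee^{-zv}}{v}\,H(\dd v)\Big\}.
\end{equation}
We use one symbol for a law and its distribution function. We assume that all cumulants $\kappa_i=\int v^i\rho(\dd v)$ are finite, that $H$ has a density $k$ near the origin, and that one of the following holds.
\begin{itemize}
\item[(A1)] As $v\downarrow0$, $k(v)\to\infty$ and $k$ is regularly varying with index $-\gamma$ for some $\gamma\in[0,1)$. In this case we set $\theta=\infty$.
\item[(A2)] As $v\downarrow0$, $k(v)\to\theta\in(0,\infty)$. Moreover $k$ is a density of $H$ on all of $(0,\infty)$, $\int_0^1|k(v)-\theta|\,\dd v/v<\infty$, and $\sup_v(1+v)^Nk(v)<\infty$ for every $N$.
\end{itemize}
Under (A1), the measure $\rho$ is arbitrary away from the origin, apart from having finite moments.

\begin{example}
The generalized gamma process \citep{brix} has $k(v)=a v^{-\gamma}\ee^{-v}/\Gamma(1-\gamma)$. It satisfies (A1) for $\gamma\in(0,1)$. For $\gamma=0$ it is the gamma process, and (A2) holds with $\theta=a$.
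\end{example}

\begin{example}
The stable-beta process \citep{tg} has
\[
k(v)=\frac{a\,\Gamma(c+1)}{\Gamma(1-\sigma)\Gamma(c+\sigma)}\,v^{-\sigma}(1-v)^{c+\sigma-1},\qquad 0<v<1 .
\]
It satisfies (A1) for $\sigma\in(0,1)$. For $\sigma=0$ it is the beta process, and (A2) holds with $\theta=ac$ if $c\ge1$.
\end{example}

\subsection{Moments and Gaussian quadrature}

Let $\GK$ be the set of infinitely divisible laws on $[0,\infty)$ whose first $K$ moments are those of $F$. Every $G\in\GK$ has a representation \eqref{eq:LK} with a finite measure $H_G$ on $[0,\infty)$. The mass of $H_G$ at zero is the drift, and $\rho_G(\dd v)=H_G(\dd v)/v$, $v>0$, is the L\'evy measure. The first $K$ moments and the first $K$ cumulants determine each other. Hence membership of $\GK$ is equivalent to
\begin{equation}\label{eq:match}
\int p\,\dd H_G=\int p\,\dd H\qquad\text{for all polynomials $p$ of degree less than $K$.}
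\end{equation}
The quantity of interest is
\[
D_K=\sup_{G\in\GK}\|G-F\|,\qquad \|G-F\|=\sup_x|G(x)-F(x)|.
\]

One solution of \eqref{eq:match} is the Gaussian quadrature rule for $H$ with $\lceil K/2\rceil$ nodes. Its smallest node is the smallest zero of the corresponding orthogonal polynomial, namely
\begin{equation}\label{eq:hK}
h_K=\min\Big\{\int v\,q^2\,\dd H:\ \int q^2\,\dd H=1,\ \deg q<\lceil K/2\rceil\Big\}.
\end{equation}
Other solutions are obtained by running the Ferguson \& Klass algorithm down to a fixed jump size and applying a quadrature rule to the rest of $H$. Since $\GK$ contains discrete laws, the analogue of $D_K$ for total variation always equals one.

\subsection{Accuracy of the moment-matching criterion}

We write $x_K\asymp y_K$ if $x_K/y_K$ stays between two positive constants depending only on $\rho$.

\begin{theorem}\label{thm:main}
Assume (A1) or (A2). Then, for all $K\ge1$,
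\[
D_K\asymp\Phi_\theta(h_K),\qquad\text{where}\quad
\Phi_\theta(h)=\begin{cases}
h^\theta,&0<\theta<1,\\
h\log(2+1/h),&\theta=1,\\
h,&1<\theta\le\infty.
\end{cases}
\]
The order is attained by compound Poisson laws with no drift and finitely many jump sizes.
\end{theorem}

The proof is in Appendix~\ref{app:main}, and the picture behind it is as follows. The moments fix the L\'evy measure near a jump size $v\le1$ only to a resolution $\sqrt{h_Kv}$. An approximation may therefore put its jumps of size about $v$ on a lattice of that span. However, it must also have roughly the right number of smaller jumps, and these blur the lattice. The lattice stays visible only when no jump falls between $\sqrt{h_Kv}$ and $v$, which has probability about $(h_K/v)^{\theta/2}$. The scale $v=2^jh_K$ then contributes $h_K^{\min(\theta,1)}2^{-j|1-\theta|/2}$ to the error. At $\theta=1$ all scales contribute equally, and nesting the lattices makes their contributions add up.

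\begin{remark}
Moment determinacy is not assumed. If $h_K$ does not tend to zero, the theorem says that the ambiguity persists however many moments are matched.
\end{remark}

\begin{remark}
The theorem concerns exact matching by an infinitely divisible law, and we do not compute its constants. An approximation which only deletes jumps never matches exactly, and the defect in its first moment already equals its expected missing mass. Higher moments become relevant once the deleted jumps are replaced by others.
\end{remark}

\section{Applications to Bayesian Nonparametrics}\label{sec:bnp}

\subsection{Generalized gamma and stable-beta processes}

The orthogonal polynomials in the two examples are those of Laguerre and Jacobi. Let $j_\alpha$ be the first positive zero of the Bessel function $J_\alpha$. By \citet[Section 8.1]{szego}, $h_K\sim j_{-\gamma}^2/(2K)$ for the generalized gamma process and $h_K\sim j_{-\sigma}^2/K^2$ for the stable-beta process. Theorem~\ref{thm:main} gives Table~\ref{tab}.

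\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
CRM&$\theta$&$\theta<1$&$\theta=1$&$\theta>1$\\
\midrule
gamma&$a$&$K^{-a}$&$K^{-1}\log K$&$K^{-1}$\\
generalized gamma, $\gamma>0$&$\infty$&&&$K^{-1}$\\
beta, $c\ge1$&$ac$&$K^{-2ac}$&$K^{-2}\log K$&$K^{-2}$\\
stable-beta, $\sigma>0$&$\infty$&&&$K^{-2}$\\
\bottomrule
\end{tabular}
\caption{Exact order of $D_K$ as $K\to\infty$.}\label{tab}
\end{table}

Without infinite divisibility, the worst-case error in these examples is at least of order $\sqrt{h_K}$. To see this, consider the event that exactly one jump exceeds $1/4$ and the others sum to less than $1/4$.

In the first two rows, this event shows that the density of $F$ dominates a multiple of $\ee^{-2x}$ on $[1,\infty)$. Replace this component by its Gauss--Laguerre rule with $K$ nodes, which preserves $K$ moments. By Markov's inequality the rule puts at least half its mass in $[1,2]$, where it has $O(\sqrt K)$ nodes \citep[Section 6.31]{szego}. The new law thus has an atom of order at least $K^{-1/2}$. In the last two rows $F$ has a uniform component, and the Gauss--Legendre rule creates an atom of order at least $K^{-1}$. Hence, for $\theta>1$, infinite divisibility reduces the error to at most a multiple of its square.

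\subsection{Normalized random measures with independent increments}

Suppose now that $\tilde\mu$ is homogeneous, with intensity $\rho(\dd v)P^*(\dd x)$ for a nonatomic probability measure $P^*$, and that (A1) or (A2) holds. Let $\tilde\mu_G$ be a CRM with no drift and intensity $\rho_G(\dd v)P^*(\dd x)$, whose total mass has law $G\in\GK$. Although only the total masses are compared, the guarantee extends to the finite-dimensional distributions.

\begin{corollary}
Let $A_1,\dots,A_d$ be a measurable partition of $\X$ with all $P^*(A_i)>0$. There is a constant $C$, depending only on $\rho$ and the numbers $P^*(A_i)$, such that for every convex Borel set $E\subset\R^d$,
\[
\big|\Proba\{(\tilde\mu(A_i))_{i\le d}\in E\}-\Proba\{(\tilde\mu_G(A_i))_{i\le d}\in E\}\big|\le C\sum_{i=1}^d\Phi_{\theta P^*(A_i)}(h_K).
\]
\end{corollary}

\begin{proof}
Multiplying $\rho$ and $\rho_G$ by $P^*(A_i)$ preserves \eqref{eq:match} and $h_K$, so Theorem~\ref{thm:main} applies to each coordinate. The coordinates are independent and can be exchanged one at a time. Each exchange costs at most twice a Kolmogorov distance, because the sections of $E$ are intervals.
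\end{proof}

Next consider the mixture model
\[
Y_i\mid X_i\overset{\mathrm{ind}}{\sim}f(\,\cdot\mid X_i),\qquad X_i\mid\tilde P\overset{\mathrm{iid}}{\sim}\tilde P,\qquad \tilde P=\tilde\mu/\tilde\mu(\X),\qquad i=1,\dots,n .
\]
The approximate model uses $\tilde\mu_G$, conditioned to be nonzero, in place of $\tilde\mu$. Its posterior depends on the jump sizes only through smooth functions, and so the lattice effect disappears.

\begin{theorem}\label{thm:post}
Let $s=\theta$ under (A2), and let $s>0$ be arbitrary under (A1). There is a constant $C=C(\rho,n,s)$ with the following property. For every $K$, every $\tilde\mu_G$ as above, every kernel $f$ and all data $Y_1,\dots,Y_n$ with finite positive marginal density, the two posterior laws of $(X_1,\dots,X_n)$ are within $Ch_K^s$ in total variation.
\end{theorem}

For Dirichlet process mixtures the bound is $O(K^{-a})$. For normalized generalized gamma mixtures with $\gamma>0$ it decays faster than any power of $K$. The proof is in Appendix~\ref{app:post}.

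\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Conventions}

From now on $c$ and $C$ denote positive constants. They may depend on $\rho$ and on fixed exponents such as $m$ and $N$, but never on $K$ or $G$.

Multiplying $\tilde\mu$ by a constant leaves $D_K$ and $\theta$ unchanged and multiplies $h_K$ by that constant. We take it large and apply Potter's bounds \citep[Theorem 1.5.6]{bgt}. We may then assume that $k$ is a density of $H$ on $(0,8]$, that $k\ge c$ there, and that for some $\gamma'\in(0,1)$
\begin{equation}\label{eq:potter}
\tfrac12(x/y)^{1/4}\le k(x)/k(y)\le2(y/x)^{\gamma'},\qquad0<x\le y\le8 .
\end{equation}
In particular $H[0,r]\asymp rk(r)$ for $r\le8$.

Let $\PK$ be the compact convex set of real polynomials of degree less than $K$ which are nonnegative on $[0,\infty)$ and satisfy $\int p\,\dd H=1$. Define
\[
\tau_K=\log\max\{|p(z)|:p\in\PK,\ z\in\mathbb C,\ |z|\le4\},\qquad\tau=\max(\tau_K,\tau_*),\qquad h=\tau^{-2},
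\]
where $\tau_*$ is a sufficiently large constant. We prove that $h_K\asymp h$ and $D_K\asymp\Phi_\theta(h)$. Section~\ref{sec:construct} gives $h_K\ge ch$ and $D_K\ge ch$ for every $K$. If $\tau=\tau_*$ this suffices, since $h_K\le h_1$ and $D_K\le1$. From Section~\ref{sec:compare} onwards we therefore assume $\tau=\tau_K$.

Fix a smooth even function $\zeta$ with values in $[0,1]$, equal to one on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Fix also a smooth $\chi\ge0$, supported in $[1,4]$, with $\sum_{j\in\mathbb Z}\chi(v/2^j)=1$ for $v>0$. Put $r_j=2^jh$ and $\chi_j(v)=\chi(v/r_j)$.

\subsection{Construction of the extremal law}\label{sec:construct}

The first lemma is a local inequality of Plancherel--P\'olya type. Related inequalities for polynomials of bounded degree are in \citet{mt}. Let $w(x)=|x|k(x^2)$.

\begin{lemma}\label{lem:PP}
Let $T\ge8$. Let $P$ be a polynomial with $\int_{-2}^2|P|w\le1$ and $|P(z)|\le\ee^T$ for $|z|\le2$. Put $P^\sharp(x)=\max_{|z-x|\le1/T}|P(z)|$. Then $\int_{-1}^1P^\sharp w\le C$. Consequently, for every interval $I\subset[-1,1]$ of length $1/T$,
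\begin{equation}\label{eq:nik}
\max_I|P|\le C\Big/\int_Iw\le CT^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $g=|P|^{1/4}1_{[-2,2]}$. Take $z$ with $|z|\le3/2$ and $0<|\mathrm{Im}\,z|\le2/T$. Let $\omega_z$ be harmonic measure in the upper or lower half-disc of radius $2$ containing $z$. The arc has harmonic measure at most $C|\mathrm{Im}\,z|$, so by subharmonicity
\[
\log|P(z)|\le C+\int_{[-2,2]}\log|P|\,\dd\omega_z .
\]
Jensen's inequality gives $|P(z)|^{1/4}\le C(1+\int_{[-2,2]} g\,\dd\omega_z)$. On $[-2,2]$, $\omega_z$ is dominated by the Poisson kernel of the half-plane.

For $|x|\le1$, the submean inequality bounds $P^\sharp(x)^{1/4}$ by a multiple of the average of $|P|^{1/4}$ over the square with centre $x$ and side $4/T$. Each horizontal average of a Poisson integral is a convolution with an even unimodal probability density. Hence $P^\sharp(x)^{1/4}\le C(1+Mg(x))$, where $M$ is the Hardy--Littlewood maximal operator.

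Extend $w$ by a positive constant outside $[-2,2]$. By \eqref{eq:potter},
\[
\sup_I\Big(\frac1{|I|}\int_Iw\Big)\Big(\frac1{|I|}\int_Iw^{-1/3}\Big)^3<\infty,
\]
the supremum being over all bounded intervals. Under this condition $M$ is bounded on $L^4(w)$ \citep{muck}, which proves the first claim. The second follows because $\max_I|P|\le P^\sharp(x)$ for $x\in I$, and $w(x)\ge c|x|$.
\end{proof}

Let $q$ attain the minimum in \eqref{eq:hK}. Then $q^2\in\PK$, and Lemma~\ref{lem:PP} applies to $P(x)=q(x^2)^2$ with $T=\tau$. By \eqref{eq:nik} with $I=[0,1/\tau]$, for a small constant $\delta$,
\[
\int_0^{\delta h}q^2\,\dd H\le C\,\frac{H[0,\delta h]}{H[0,h]}\le C\delta^{1-\gamma'}\le\frac12 .
\]
Therefore $h_K\ge\delta h/2$.

The next lemma obtains a positive quadrature rule by duality, a device used for instance by \citet{mnw}.

\begin{lemma}\label{lem:nodes}
There is $c_0>0$ with the following property. Let $\Lambda\subset(0,1]$ be finite, and suppose that each $x\in[0,1]$ is within $c_0/\tau$ of $\sqrt v$ for some $v\in\Lambda$. Then \eqref{eq:match} has a solution $H_G\ge0$ with finite support contained in $\Lambda\cup[1,\infty)$.
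\end{lemma}

\begin{proof}
Let $p$ have degree less than $K$, be nonnegative on $\Lambda\cup[1,\infty)$, and satisfy $\int|p|\,\dd H=1$. Put $P(x)=p(x^2)$ and $T=\max(\tau,\log\max_{|z|\le4}|p(z)|)$. By \eqref{eq:nik}, $b=\max_{[0,1]}|p|\le CT^2$. Since $p+b\ge0$ on $[0,\infty)$, the definition of $\tau$ gives
\[
\max_{|z|\le4}|p(z)|\le b+\ee^\tau(1+b\kappa_1)\le CT^2\ee^\tau .
\]
As $\tau_*$ is large, this forces $T\le2\tau$.

Apply Lemma~\ref{lem:PP} with parameter $2\tau$. By Cauchy's estimate, $|P'|\le4\tau P^\sharp(x)$ within distance $1/(4\tau)$ of $x$. Thus $P(x)\ge-4c_0P^\sharp(x)$ on $[0,1]$ if $c_0\le1/4$. The negative part of $p$ then has $H$-integral at most $Cc_0$, and $\int p\,\dd H\ge1/2$ for small $c_0$.

So $p\mapsto\int p\,\dd H$ is strictly positive on the nonzero polynomials of degree less than $K$ that are nonnegative on $\Lambda\cup[1,\infty)$. It is therefore interior to the dual cone. That cone is the closure of the convex cone generated by evaluations at points of $\Lambda\cup[1,\infty)$. In finite dimension a convex set and its closure have the same interior, so the functional is a positive combination of finitely many evaluations.
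\end{proof}

Let $\lambda=2^{-I}$ be the largest power of $2$ not exceeding $c_0/\tau$, so that $\lambda^2\asymp h$. Define
\[
\Lambda=\bigcup_{i=0}^I\big\{v\in\lambda2^{-i}\mathbb Z:\ 0<v\le4^{-i}\big\}.
\]
If $2^{-i-1}\le x\le2^{-i}$ with $0\le i<I$, rounding $x^2$ up to a multiple of $\lambda2^{-i}$ gives a point of $\Lambda$ and moves $x$ by at most $\lambda$. If $x\le\lambda$, use $\lambda^2\in\Lambda$. Lemma~\ref{lem:nodes} thus yields a compound Poisson law $G^\star\in\GK$ such that
\begin{equation}\label{eq:nested}
\text{all jump sizes in $(4^{-i},1]$ are multiples of $\lambda2^{-i}$},\qquad0\le i\le I.
\end{equation}
Moreover, all its jump sizes in $(0,1]$ are multiples of $\lambda^2$.

With probability at least $\ee^{-\kappa_1}/2$, no jump exceeds $1$ and the sum is at most $2\kappa_1$. Hence $G^\star$ has an atom of mass at least $c\lambda^2$. The law $F$ is continuous because $\rho$ is infinite \citep[Theorem 27.4]{sato}. Therefore
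\begin{equation}\label{eq:lower1}
\|G^\star-F\|\ge ch .
\end{equation}

\subsection{Comparison of the L\'evy measures}\label{sec:compare}

Let $G\in\GK$ be arbitrary. Parametrize $[0,\infty)$ by $v(\alpha)=8\tan^2(\alpha/2)$. Let $\eta$ and $\eta_G$ be the even measures on the circle $\R/2\pi\mathbb Z$ whose images under $v(\cdot)$ are $H$ and $H_G$. The following lemma converts matched moments into almost matched Fourier coefficients, whatever the tail of $H$.

\begin{lemma}\label{lem:gap}
For integers $|l|\le\tau/5$ we have $\big|\int\ee^{\ii l\alpha}(\eta_G-\eta)(\dd\alpha)\big|\le2\ee^{-\tau/2}$.
\end{lemma}

\begin{proof}
The maximum defining $\tau_K$ is attained at an extreme point $p$ of $\PK$. All zeros of $p$ lie in $[0,\infty)$. Otherwise $p=q\tilde p$ with $q$ of degree one or two and $q>\epsilon>0$ on $[0,\infty)$, and the decomposition $p=(q-\epsilon)\tilde p+\epsilon\tilde p$ contradicts extremality. Hence $|p(z)|\ge|p(-4)|=\ee^\tau$ for $\mathrm{Re}\,z\le-4$. For such $z$, applying \eqref{eq:match} to $(p(v)-p(z))/(v-z)$ gives
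\[
\Big|\int\frac{(H_G-H)(\dd v)}{v-z}\Big|=\Big|\frac1{p(z)}\int\frac{p(v)}{v-z}(H_G-H)(\dd v)\Big|\le\frac{\ee^{-\tau}}2 .
\]
Put $y=8/(v+8)=\cos^2(\alpha/2)$. Cauchy's estimates on $|z+8|=4$ give $|\int y^j\,\dd(H_G-H)|\le2^{j+1}\ee^{-\tau}$ for $j\ge1$, and the integral vanishes for $j=0$. For $l\ge0$ we have $\cos l\alpha=T_l(2y-1)$, where $T_l$ is the Chebyshev polynomial. Its coefficients in $y$ alternate in sign. The quantity to be bounded is therefore at most $2|T_l(-5)|\ee^{-\tau}\le2\cdot10^l\ee^{-\tau}\le2\ee^{-\tau/2}$.
\end{proof}

We deduce weighted estimates in the spirit of \citet{et}. Below, $\|f^{(m)}\|_1$ is used for functions with $f^{(m-1)}$ absolutely continuous. The norm $\|g\|_{C^m}$ is the largest supremum norm of $g,g',\dots,g^{(m)}$ on $[0,\infty)$.

\begin{lemma}\label{lem:local}
Let $m\ge1$.
\begin{itemize}
\item[(i)] If $f$ is supported in $[1,4]$ and $h\le r\le1$, then
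\[
\Big|\int f(v/r)(\rho_G-\rho)(\dd v)\Big|\le Ck(r)(h/r)^{m/2}\|f^{(m)}\|_1 .
\]
Under (A2) this also holds for $1\le r\le1/h$, with $k(r)$ replaced by any fixed negative power of $r$.
\item[(ii)] $|\int g\,\dd(H_G-H)|\le Ch^{m/4}\|g\|_{C^m}$.
\item[(iii)] Under (A2), $H_G[0,r]\le Cr$ for $r\ge h$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a large even integer $N$, and let $|\alpha|$ denote distance to $0$ on the circle. Put
\[
W(\beta)=\tau\int(1+\tau|\alpha-\beta|)^{-N}\eta(\dd\alpha),
\]
and define $W_G$ likewise from $\eta_G$. Then $W\ge c\tau^{1-N}$ and $\int W\le C$.

We first show that $W_G\le CW$. This is trivial if $\tau<5N$. Otherwise let $n=\lfloor\tau/(5N)\rfloor$. The function $|n^{-1}\sum_{l=0}^n\ee^{-l/n}\ee^{\ii l\alpha}|^N$ is a trigonometric polynomial of degree at most $\tau/5$. Summing the geometric series shows that it is comparable to $(1+\tau|\alpha|)^{-N}$. By Lemma~\ref{lem:gap}, $W_G\le CW+C\tau^2\ee^{-\tau/2}\le CW$.

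Next we show that, for periodic $\phi$,
\begin{equation}\label{eq:ET}
\Big|\int\phi\,\dd(\eta_G-\eta)\Big|\le C\tau^{-m}\int W|\phi^{(m)}| .
\end{equation}
Let $L=\tau/5$, and let $V\phi$ be obtained by multiplying the $l$th Fourier coefficient of $\phi$ by $\zeta(l/L)$. The measures $\eta_G$ and $\eta$ have equal mass, so Lemma~\ref{lem:gap} bounds the contribution of $V\phi$ by $C\tau\ee^{-\tau/2}\|\phi^{(m)}\|_1$. This is admissible because $W\ge c\tau^{1-N}$.

The remainder is $\phi-V\phi=B*\phi^{(m)}$. Here $B$ is the periodization of $L^{1-m}b(L\,\cdot)$, and $b$ is the $m$-fold primitive of $\delta_0-\check\zeta$. The inverse Fourier transform $\check\zeta$ is a Schwartz function with integral one and vanishing higher moments. So $b$ is bounded and rapidly decreasing, and $|B(\alpha)|\le C\tau^{1-m}(1+\tau|\alpha|)^{-N}$. Integrating against $\eta+\eta_G$ and using $W_G\le CW$ proves \eqref{eq:ET}.

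We now estimate $W$. We claim that
\begin{equation}\label{eq:W}
W(\beta)\le C\sqrt r\,k(r)\qquad\text{if }r=\max\{h,v(\beta)\}\le4 .
\end{equation}
Since $W$ changes by a bounded factor over distances $O(1/\tau)$, we may assume $r=v(\beta)$. On $|\alpha-\beta|\le|\beta|/4$ the measure $\eta$ has density at most $C\sqrt r\,k(r)$. By \eqref{eq:potter} and the finiteness of $H$, we have $H[0,4^ir]\le C4^{5i/4}rk(r)$ for all $i\ge0$. So the rest of the circle contributes at most
\[
C\sum_{i\ge0}\tau(2^i\tau\sqrt r)^{-N}4^{5i/4}rk(r)\le C\sqrt r\,k(r).
\]
This proves \eqref{eq:W}. Under (A2), the density of $\eta$ is at most $C(\pi-|\alpha|)^{N-2}$. If $v(\beta)\in[r,4r]$ with $1\le r\le\tau^2$, then $\pi-|\alpha|\le Cr^{-1/2}(1+\tau|\alpha-\beta|)$, and therefore $W(\beta)\le Cr^{1-N/2}$.

For (i), take $\phi(\alpha)=f(v(\alpha)/r)/v(\alpha)$. It is supported on two arcs of length comparable to $\ell=\sqrt r/(1+r)$. On them $|v'|\asymp r/\ell$ and $|v^{(i)}|\le Cr\ell^{-i}$. Since $f$ is supported in $[1,4]$, its lower derivatives have $L^1$ norm at most $C\|f^{(m)}\|_1$. Hence $\|\phi^{(m)}\|_1\le Cr^{-1}\ell^{1-m}\|f^{(m)}\|_1$. Insert this and the bounds on $W$ into \eqref{eq:ET}, recalling that $N$ is arbitrary.

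For (ii) we may assume $K>2m$, since otherwise $h\ge c$. Let $R=\tau^{1/4}$ and $\phi(\alpha)=g(v(\alpha))\zeta(v(\alpha)/2R)$. As $|v^{(i)}|\le C(1+v)^{1+i/2}$, we have $|\phi^{(m)}|\le CR^{3m/2}\|g\|_{C^m}$. So \eqref{eq:ET} bounds the contribution of $\phi$ by $C\tau^{-5m/8}\|g\|_{C^m}$. The discarded part is controlled by $(H+H_G)(R,\infty)\le2\kappa_{2m+1}R^{-2m}=Ch^{m/4}$.

For (iii), if $c/\tau\le s\le1$, then $\eta_G[-s,s]\le C\int_{-s}^sW_G\le Cs^2$ by \eqref{eq:W}. For $r\ge1$ use $H_G[0,r]\le\kappa_1$.
\end{proof}

Apply (i) to the Gaussian rule, with $f=\chi$, $m=1$ and $r=C_1h$ for a large constant $C_1$. It gives $\int\chi(v/r)\rho_G(\dd v)\ge k(r)(c-CC_1^{-1/2})>0$. So the rule has a node below $4C_1h$, and we have proved that $h_K\asymp h$.

\subsection{The upper bound under (A1)}

Let $\varphi_G$ be the characteristic function of $G$, and put
\[
R_G(t)=-\log|\varphi_G(t)|=\int(1-\cos tv)\rho_G(\dd v).
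\]
Suppose that $1\le t\le1/h$ and $1/t\le r_j\le1$. Then $\int\chi_j(v)(1-\cos tv)\rho(\dd v)\ge ck(r_j)$. By Lemma~\ref{lem:local}(i) with $m=1$, replacing $\rho$ by $\rho_G$ changes this integral by at most $Ck(r_j)t\sqrt{hr_j}$. Hence, for a small constant $c_1$, each $j$ with $1/t\le r_j\le\min\{1,c_1/(t^2h)\}$ contributes at least $ck(r_j)$ to $R_G(t)$. Since $k(0+)=\infty$, for every $N$ we obtain
\begin{equation}\label{eq:decay}
R_G(t)\ge N\log\min\{t,1/(th)\}-C_N,\qquad0<t\le1/h,
\end{equation}
with $C_N\ge0$. For $F$ there is no error term, so $R_F(t)\ge N\log t-C_N$ for all $t>0$, and $F$ has a bounded density. We take $N=17$.

The bound \eqref{eq:decay} degenerates near $1/h$. There we use the additive structure of the level sets of $R_G$, an idea going back to \citet{halasz}. The function $\sqrt{2R_G(t)}=\|1-\ee^{\ii tv}\|_{L^2(\rho_G)}$ is even and subadditive. Let $E_n=\{t\in[0,1/h]:R_G(t)\le n\}$ and $b_n=\exp\{(4n+C_{17})/17\}$. If $t,t'\in E_n$, then $R_G(t-t')\le4n$. By \eqref{eq:decay}, either $|t-t'|\le b_n$ or $|t-t'|\ge1/(b_nh)$.

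Cover $[0,1/h]$ by at most $b_n+1$ intervals shorter than $1/(b_nh)$. Each meets $E_n$ in a set of diameter at most $b_n$, so $|E_n|\le2b_n^2\le C\ee^{8n/17}$. Consequently
\begin{equation}\label{eq:L1}
\int_0^{1/h}|\varphi_G(t)|^{1/2}\,\dd t\le\sum_{n\ge1}\ee^{-(n-1)/2}|E_n|\le C .
\end{equation}

Since $F$ has a bounded density, Esseen's inequality \citep[Section XVI.3]{feller} gives
\[
\|G-F\|\le Ch+C\int_0^{1/h}|\varphi_G(t)-\varphi_F(t)|\,\frac{\dd t}t .
\]
By Lemma~\ref{lem:local}(ii) with $m=4$ and $g(v)=\int_0^t\ee^{\ii sv}\dd s$, the two characteristic exponents differ by at most $Cht(1+t)^4$. Together with \eqref{eq:decay}, this gives $|\varphi_G(t)-\varphi_F(t)|\le Cht(1+t)^{-13}$ for $t\le h^{-1/2}$. For $h^{-1/2}\le t\le1/h$ we have $|\varphi_F(t)|\le Ct^{-17}$ and $|\varphi_G(t)|\le Cth|\varphi_G(t)|^{1/2}$, and we use \eqref{eq:L1}. Both ranges contribute $O(h)$, so $D_K\le Ch$.

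\subsection{The upper bound under (A2)}

We use Lindeberg's replacement method, one scale of jumps at a time. Let $Q(P,r)=\sup_xP[x,x+r]$ be the concentration function of a law $P$. Let $\Gamma_r$ be the gamma law with shape $\theta$ and scale $r$.

For a finite signed measure $\mu$ put $\bar\mu=\mu-\mu(\R)\delta_0$ and $e(\mu)=\sum_{n\ge0}\bar\mu^{*n}/n!$. The total variation of $e(\mu)$ is at most $\exp\{2|\mu|(\R)\}$. If a L\'evy measure differs from $\theta\ee^{-v/r}\dd v/v$ by $\mu$, the corresponding law without drift is $\Gamma_r*e(\mu)$. By (A2) this applies to $F$ with $r=1$, so
\begin{equation}\label{eq:QF}
Q(F,r)\le C\min(r,1)^{\min(\theta,1)},\qquad|\varphi_F(t)|\le C|t|^{-\theta}.
\end{equation}

Let $J$ be the largest integer with $r_J\le1/h$. For $0\le j\le J$ put $F_j=e(\chi_j\rho)$ and $G_j=e(\chi_j\rho_G)$. Let $F_{-1}$ and $G_{-1}$ collect all scales $j<0$, with the drift included in $G_{-1}$. Let $F_{J+1}$ and $G_{J+1}$ collect all scales $j>J$. Define
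\[
F_{\le j}=F_{-1}*\dots*F_j,\qquad G_{>j}=G_{j+1}*\dots*G_{J+1},\qquad L_j=F_{\le j}*G_{>j},\qquad d_j=\|L_j-F\| .
\]
Jumps larger than $1/h$ have intensity at most $\kappa_1h$ under either law, so $d_J\le2\kappa_1h$. For $-1\le j\le J$ the mean of $F_{\le j}$ is at most $Cr_j$. Markov's inequality then gives
\begin{equation}\label{eq:QG}
Q(G_{>j},r_j)\le CQ(L_j,r_j)\le C\{Q(F,r_j)+d_j\}.
\end{equation}

Fix $0\le j\le J$ and put $\mu_j=\chi_j(\rho_G-\rho)$. Then $G_j-F_j=\bar\mu_j*M_j$, where $M_j=\int_0^1e(\chi_j\rho+s\mu_j)\,\dd s$ is a probability measure. The L\'evy measure of $F_{\le j-1}$ differs from that of $\Gamma_{r_j}$ by at most $C+C\log(1+r_j)$ in total variation. So $F_{\le j-1}=\Gamma_{r_j}*\Sigma_j$, where $\Sigma_j$ has total variation at most $C(1+r_j)^C$. Thus
\begin{equation}\label{eq:swap}
L_{j-1}-L_j=(\Gamma_{r_j}*\bar\mu_j)*G_{>j}*M_j*\Sigma_j .
\end{equation}
The distribution function of $\Gamma_{r_j}*\bar\mu_j$ at the point $r_jx$ equals
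\[
u(x)=\int f_x(v/r_j)(\rho_G-\rho)(\dd v),\qquad f_x(y)=\chi(y)\{\Gamma_1(x-y)-\Gamma_1(x)\}.
\]

Let $\epsilon=\sqrt{h/r_j}=2^{-j/2}$ and fix an integer $m>\theta+1$. For $x\le0$ we have $f_x=0$. For $x\ge5$ we have $\|f_x^{(m)}\|_1\le C\ee^{-x/2}$. For $0<x<5$, isolate the singular part
\[
g_x(y)=\chi(y)\,\Gamma_1(x-y)\,\zeta((x-y)/\epsilon).
\]
Since $|\Gamma_1^{(i)}(s)|\le Cs^{\theta-i}$ on $(0,5)$, we have $\|g_x'\|_1\le C\epsilon^\theta$ and $\|(f_x-g_x)^{(m)}\|_1\le C\epsilon^{\theta+1-m}$. Apply Lemma~\ref{lem:local}(i) with order $1$ to $g_x$, and with order $m$ to the smooth functions. For every $N$ this yields
\[
|u(x)|\le C(1+r_j)^{-N}\epsilon^{1+\theta}\ee^{-x/2}1_{\{x>0\}}.
\]
Convolution with $G_{>j}$ contributes a factor $CQ(G_{>j},r_j)$. With $N$ large, \eqref{eq:QG} and \eqref{eq:swap} give
\begin{equation}\label{eq:rec}
d_{j-1}\le d_j+C2^{-j(1+\theta)/2}\{Q(F,r_j)+d_j\},\qquad0\le j\le J .
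\end{equation}

It remains to replace the smallest jumps. Convolving a law $P$ with the law of a variable $X\ge0$ moves its distribution function by at most $(1+\E X/r)Q(P,r)$, for any $r>0$. Both $F_{-1}$ and $G_{-1}$ have mean $O(h)$, the latter by Lemma~\ref{lem:local}(iii). By \eqref{eq:QG} with $j=-1$, it follows that $\|G-L_{-1}\|\le C\{Q(F,h)+d_{-1}\}$.

Now iterate \eqref{eq:rec}. The product $\prod_j(1+C2^{-j(1+\theta)/2})$ converges, so by \eqref{eq:QF}
\begin{align*}
\|G-F\|&\le Ch+C\sum_{j\ge0}2^{-j(1+\theta)/2}Q(F,r_j)\\
&\le Ch^{\min(\theta,1)}\sum_{0\le j\le\log_2(1/h)}2^{-j|1-\theta|/2}\le C\Phi_\theta(h).
\end{align*}

\subsection{The lower bounds}

For $\theta>1$ the lower bound is \eqref{eq:lower1}. Assume (A2) with $\theta\le1$, and let $G=G^\star$.

\paragraph{The case $\theta<1$.}
All jumps are at least $\lambda^2$. By Lemma~\ref{lem:local}(iii), $\rho_G(0,2h]\le H_G[0,2h]/\lambda^2\le C$. Also $\rho_G(1,\infty)\le\kappa_1$. For $h\le r_j\le1$, Lemma~\ref{lem:local}(i) gives $\int\chi_j\,\dd\rho_G\le\int\chi_j\,\dd\rho+C2^{-j/2}$. Summing over $j$ yields $\rho_G(0,\infty)\le\theta\log(1/h)+C$. Hence $G(0)\ge ch^\theta$, whereas $F(0)=0$.

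\paragraph{The case $\theta=1$.}
We first note that if $\max(h,1/t)\le x\le y\le1$ and $t\sqrt{hy}\le C$, then
\begin{equation}\label{eq:log}
\int_{(x,y]}(1-\cos tv)\rho_G(\dd v)=\log(y/x)+O(1).
\end{equation}
Indeed, this holds for $\rho$ by (A2). For either measure, replacing $1_{(x,y]}$ by $\sum_{x\le r_j\le y}\chi_j$ costs $O(1)$, by Lemma~\ref{lem:local}(iii). By Lemma~\ref{lem:local}(i), the two smoothed integrals differ by at most $C\sum_{r_j\le y}t\sqrt{hr_j}\le C$.

Let $b\ge2$ be a large fixed integer; the constants below do not depend on it until it is chosen. Let $\mathcal I$ be the set of positive multiples of $b$ not exceeding $I/2$. For $i\in\mathcal I$ put $t_i=2\pi2^i/\lambda$. Then $t_i^2\asymp4^i/h$ and $2t_i\le1/h$.

Consider $R_G(t_i)$. Jumps of size at most $1/t_i$ contribute at most $t_iH_G[0,1/t_i]\le C$. Those in $(1/t_i,4^{-i}]$ contribute $\log(t_i4^{-i})+O(1)$, by \eqref{eq:log}. Those in $(4^{-i},1]$ contribute nothing, by \eqref{eq:nested}. The remaining ones contribute at most $2\kappa_1$. Therefore
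\begin{equation}\label{eq:peak}
|\varphi_G(t_i)|\asymp4^i/t_i\asymp ht_i .
\end{equation}

Next let $t=\pm t_{i_1}\pm\dots\pm t_{i_q}$ with $i_1>\dots>i_q$ in $\mathcal I$. The partial sum $s_l=|\pm t_{i_l}\pm\dots\pm t_{i_q}|$ lies between $t_{i_l}/2$ and $2t_{i_l}$. For $2\le l\le q$, \eqref{eq:nested} shows that $\cos tv=\cos s_lv$ at all jump sizes in $(2^{-i_{l-1}-i_l},4^{-i_l}]$. By \eqref{eq:log} at frequency $s_l$, this interval contributes at least $(i_{l-1}-i_l)\log2-C$ to $R_G(t)$. The interval $(1/s_1,4^{-i_1}]$ contributes at least $\log(t_{i_1}4^{-i_1})-C$. These intervals are disjoint, so
\begin{equation}\label{eq:cross}
|\varphi_G(t)|\le C^q\,ht_{i_1}2^{-(i_1-i_q)} .
\end{equation}

Define
\[
U(t)=\int_0^\infty\{G(x)-F(x)\}\ee^{-x+\ii tx}\,\dd x=\frac{\mathcal L_G(1-\ii t)-\mathcal L_F(1-\ii t)}{1-\ii t}.
\]
By \eqref{eq:LK}, $|\mathcal L_G(1-\ii t)|$ is within a factor $\ee^{\kappa_1}$ of $|\varphi_G(t)|$, and likewise for $F$. For $t$ as above, \eqref{eq:QF} gives $|\varphi_F(t)|\le C4^{-i_1}ht_{i_1}$. Hence, for large $b$, \eqref{eq:peak} and \eqref{eq:cross} imply
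\[
|U(t_i)|\ge c_2h,\qquad|U(\pm t_{i_1}\pm\dots\pm t_{i_q})|\le C^qh\,2^{-(i_1-i_q)} .
\]

As in Sidon's theorem on lacunary series \citep{zygmund}, we test against a Riesz product,
\[
\Pi(x)=\prod_{i\in\mathcal I}\{1+\cos(t_ix-\arg U(t_i))\}.
\]
It is nonnegative and has period $\lambda$ and mean one, so $\int_0^\infty\ee^{-x}\Pi(x)\,\dd x\le2$. Expand the product in $\int_0^\infty(G-F)\ee^{-x}\Pi\,\dd x$. The constant term has modulus at most $\|G-F\|$. The terms with one cosine sum to $\sum_i|U(t_i)|\ge c_2h|\mathcal I|$. For each $i_1$, the terms with at least two cosines and largest index $i_1$ total at most
\[
h\sum_{q\ge2}C^q\Big(\sum_{n\ge1}2^{-bn}\Big)^{q-1}\le\frac{c_2h}2
\]
in modulus, once $b$ is large enough. With $b$ now fixed,
\[
3\|G-F\|\ge c_2h|\mathcal I|/2\ge ch\log(1/h).
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem \ref{thm:post}}\label{app:post}

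We keep the conventions of Appendix~\ref{app:main}, and allow constants to depend on $n$ and $s$. We may assume $\tau=\tau_K$, since otherwise the claim is trivial. Put $\phi_0(y)=(1-\ee^{-y})/y$ and $\phi_l(y)=y^{l-1}\ee^{-y}$ for $1\le l\le n$. Define
\[
\xi_l(u)=\int u\,\phi_l(uv)\,H(\dd v).
\]
Thus $\xi_0$ is the Laplace exponent. A given partition of $\{1,\dots,n\}$ with block sizes $n_1,\dots,n_q$ is induced by $X_1,\dots,X_n$ with probability
\begin{equation}\label{eq:eppf}
\pi(n_1,\dots,n_q)=\frac1{(n-1)!}\int_0^\infty\ee^{-\xi_0(u)}\prod_{j=1}^q\xi_{n_j}(u)\,\frac{\dd u}u>0;
\end{equation}
see \citet{jlp}. Define $\xi_l^G$ and $\pi_G$ in the same way from $H_G$. The partition probabilities of the approximate model are $\pi_G/\{1-G(0)\}$.

Given the partition, the two models coincide. One posterior therefore has density proportional to $\pi_G/\pi$ with respect to the other, whatever the kernel and the data. There are finitely many partitions, so it suffices to prove $|\pi_G-\pi|\le Ch^s$.

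For every $m$ and $0\le l\le n$ we claim that
\begin{equation}\label{eq:xi}
|\xi_l^G(u)-\xi_l(u)|\le\begin{cases}Cuh^m,&0<u\le1,\\ Ck(1/u)(uh)^m,&1\le u\le1/h.\end{cases}
\end{equation}
We have $|\phi_l^{(i)}(y)|\le C(1+y)^{-1-i}$, so the first bound follows from Lemma~\ref{lem:local}(ii). For the second, split $u\phi_l(uv)$ using $\zeta(v)$. The part multiplied by $1-\zeta(v)$ has derivatives bounded uniformly in $u$, and contributes $O(h^m)$ by Lemma~\ref{lem:local}(ii). The other part, as a function of $\alpha$, has derivative of order $2m$ bounded by $C(|\alpha|+u^{-1/2})^{-2-2m}$. By \eqref{eq:W}, $\int_{-x}^xW\le Cx^2k(x^2)$ for $1/\tau\le x\le1$. Summing over $x=2^iu^{-1/2}$ in \eqref{eq:ET} and using \eqref{eq:potter} gives $C\tau^{-2m}u^mk(1/u)$. This proves \eqref{eq:xi}.

Let $S$ denote the total mass under either model. Summed over all partitions, the integrands in \eqref{eq:eppf} equal $u^{n-1}\E(S^n\ee^{-uS})/(n-1)!$. Hence the range $u>u_0$ contributes at most $2^n\E\ee^{-u_0S/2}$. Also $\xi_l(u),\xi_l^G(u)\le Cu$ for all $u$. By \eqref{eq:xi}, the range $u\le1$ contributes $O(h^m)$ to $\pi_G-\pi$.

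Under (A2), take $u_0=1/h$ and $m>\theta$. On $[1,u_0]$ we have $\xi_0(u)=\theta\log u+O(1)$ and $\xi_l(u)=O(1)$ for $l\ge1$. By \eqref{eq:xi} the same holds for $G$. Therefore
\[
|\pi_G-\pi|\le Ch^m+C\int_1^{1/h}u^{-\theta}(uh)^m\frac{\dd u}u+Ch^\theta\le Ch^\theta .
\]

Under (A1), take $u_0=h^{-1/2}$. Since $k(1/u)\le Cu$, the range $[1,u_0]$ contributes $O(h^{(m-n-1)/2})$. Moreover $\xi_0(u)/\log u\to\infty$, and $\xi_0^G(u_0/2)=\xi_0(u_0/2)+O(1)$. So both tails are $O(h^s)$. Taking $m$ large completes the proof.\qed

\begin{thebibliography}{99}
\small

\bibitem[Akhiezer(1965)]{akhiezer} Akhiezer, N.~I. (1965). \emph{The Classical Moment Problem}. Oliver \& Boyd.

\bibitem[Arbel and Pr\"unster(2017)]{ap} Arbel, J. and Pr\"unster, I. (2017). A moment-matching Ferguson \& Klass algorithm. \emph{Stat. Comput.}, 27:3--17. arXiv:1606.02566.

\bibitem[Argiento et~al.(2016)]{abg} Argiento, R., Bianchini, I. and Guglielmi, A. (2016). A blocked Gibbs sampler for NGG-mixture models via a priori truncation. \emph{Stat. Comput.}, 26:641--661.

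\bibitem[Arizmendi(2013)]{ariz} Arizmendi, O. (2013). Convergence of the fourth moment and infinite divisibility. \emph{Probab. Math. Statist.}, 33:201--212.

\bibitem[Arizmendi and Jaramillo(2014)]{aj} Arizmendi, O. and Jaramillo, A. (2014). Convergence of the fourth moment and infinite divisibility: quantitative estimates. arXiv:1402.6283.

\bibitem[Bingham et~al.(1987)]{bgt} Bingham, N.~H., Goldie, C.~M. and Teugels, J.~L. (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Brix(1999)]{brix} Brix, A. (1999). Generalized gamma measures and shot-noise Cox processes. \emph{Adv. Appl. Probab.}, 31:929--953.

\bibitem[Campbell et~al.(2019)]{campbell} Campbell, T., Huggins, J.~H., How, J.~P. and Broderick, T. (2019). Truncated random measures. \emph{Bernoulli}, 25:1256--1288.

\bibitem[Chi(2014)]{chi} Chi, Z. (2014). Nonnormal small jump approximation of infinitely divisible distributions. \emph{Adv. Appl. Probab.}, 46. arXiv:1304.6326.

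\bibitem[Erd\H{o}s and Tur\'an(1948)]{et} Erd\H{o}s, P. and Tur\'an, P. (1948). On a problem in the theory of uniform distribution I. \emph{Indag. Math.}, 10:370--378.

\bibitem[Feller(1971)]{feller} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

\bibitem[Ferguson and Klass(1972)]{fk} Ferguson, T.~S. and Klass, M.~J. (1972). A representation of independent increment processes without Gaussian components. \emph{Ann. Math. Statist.}, 43:1634--1643.

\bibitem[Hackmann and Kuznetsov(2016)]{hk} Hackmann, D. and Kuznetsov, A. (2016). Approximating L\'evy processes with completely monotone jumps. \emph{Ann. Appl. Probab.}, 26. arXiv:1404.0597.

\bibitem[Hal\'asz(1977)]{halasz} Hal\'asz, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.}, 8:197--211.

\bibitem[James et~al.(2009)]{jlp} James, L.~F., Lijoi, A. and Pr\"unster, I. (2009). Posterior analysis for normalized random measures with independent increments. \emph{Scand. J. Statist.}, 36:76--97.

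\bibitem[Jaramillo and Vazquez-Becerra(2026)]{jv} Jaramillo, A. and Vazquez-Becerra, J. (2026). Distributional comparison for non-commutative infinitely divisible probability measures. arXiv:2606.30364.

\bibitem[Kingman(1967)]{kingman} Kingman, J.~F.~C. (1967). Completely random measures. \emph{Pacific J. Math.}, 21:59--78.

\bibitem[Lijoi and Pr\"unster(2010)]{lp} Lijoi, A. and Pr\"unster, I. (2010). Models beyond the Dirichlet process. In \emph{Bayesian Nonparametrics}. Cambridge University Press.

\bibitem[Lindsay and Basak(2000)]{lb} Lindsay, B.~G. and Basak, P. (2000). Moments determine the tail of a distribution (but not much else). \emph{Amer. Statist.}, 54:248--251.

\bibitem[Mastroianni and Totik(2000)]{mt} Mastroianni, G. and Totik, V. (2000). Weighted polynomial inequalities with doubling and $A_\infty$ weights. \emph{Constr. Approx.}, 16:37--71.

\bibitem[Mhaskar et~al.(2001)]{mnw} Mhaskar, H.~N., Narcowich, F.~J. and Ward, J.~D. (2001). Spherical Marcinkiewicz--Zygmund inequalities and positive quadrature. \emph{Math. Comp.}, 70:1113--1130.

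\bibitem[Muckenhoupt(1972)]{muck} Muckenhoupt, B. (1972). Weighted norm inequalities for the Hardy maximal function. \emph{Trans. Amer. Math. Soc.}, 165:207--226.

\bibitem[Nguyen et~al.(2020)]{nguyen} Nguyen, T.~D., Huggins, J., Masoero, L., Mackey, L. and Broderick, T. (2020). Independent finite approximations for Bayesian nonparametric inference. arXiv:2009.10780.

\bibitem[Sato(1999)]{sato} Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

\bibitem[Szeg\H{o}(1975)]{szego} Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.

\bibitem[Teh and G\"or\"ur(2009)]{tg} Teh, Y.~W. and G\"or\"ur, D. (2009). Indian buffet processes with power-law behavior. In \emph{Advances in Neural Information Processing Systems 22}.

\bibitem[Zygmund(1959)]{zygmund} Zygmund, A. (1959). \emph{Trigonometric Series}, Vol.~I, 2nd ed. Cambridge University Press.

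\end{thebibliography}

\end{document}
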